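\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathfrak D}

\title{A Short Proof of the Local Convergence Rate of Gradient Descent for
Overparameterized Asymmetric Matrix Sensing with Balancing Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

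\begin{abstract}
We revisit factorized gradient descent with a balancing penalty for noisy
asymmetric matrix sensing, where the factor width may exceed the rank $r$ of
the target $X^\star\in\R^{d_1\times d_2}$. Chen, Zhang and Zhang proved the
local bound
\[
 \|L_tR_t^\top-X^\star\|_2\lesssim
 \max\left\{\frac1{\eta t+1/\sigma_r},\
 \kappa\sigma\sqrt{\frac{d_1+d_2}{n}}\right\}
\]
by following six Gram blocks through the population dynamics and then through
the empirical dynamics. We give a short proof of their theorem at full
strength. One matrix identity, evaluated on the signal space and on its
orthogonal complement, shows that a perturbed gradient step turns an error
bound $\rho$ into $\rho-\eta\rho^2$. A net argument on rank-one matrices
controls the perturbation, and one induction completes the proof. The same
one-step estimate also removes the condition number $\kappa$ from the
statistical term.
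\end{abstract}

\section{Introduction}

In matrix sensing, a matrix $X^\star\in\R^{d_1\times d_2}$ of rank $r$ is to be
estimated from the data
\begin{equation}
 y_i=\ip{A_i}{X^\star}+\epsilon_i,\qquad i=1,\ldots,n.
 \label{eq:model}
\end{equation}
A common method writes the estimate as $LR^\top$, with factors of width $k$, and
runs gradient descent on the factors. For $k=r$ this converges linearly from a
good starting point \cite{tu2016}. For $k>r$ the loss has degenerate curvature
in the surplus directions, and the error can decay as slowly as $1/t$. Chen,
Zhang and Zhang \cite{czz2026} determined the local rate for the noisy
asymmetric problem with a balancing penalty. This paper gives a simpler proof
of their main theorem.

\subsection{The regularized model}

For $k\ge r$, $L\in\R^{d_1\times k}$ and $R\in\R^{d_2\times k}$, the objective
is
\begin{equation}
 \Phi_n(L,R)=\frac1{2n}\sum_{i=1}^n\bigl(\ip{A_i}{LR^\top}-y_i\bigr)^2
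 +\frac18\|L^\top L-R^\top R\|_F^2.
 \label{eq:objective}
\end{equation}
Stacking the two factors produces a symmetric problem whose target has
positive, negative and zero eigenvalues. We ask:
\begin{quote}
Can the local rate be proved without a separate recursion for each pair of
these three spectral subspaces?
\end{quote}

\subsection{Results and technical contributions}

We prove \cite[Theorem~2.1]{czz2026}, restated as Theorem~\ref{thm:main}.
Beyond linear algebra, the proof uses only Bernstein's inequality and the
covering number of a sphere.

\begin{enumerate}
\item \textbf{One identity for the perturbed step.}
The negative part of the target acts on the error through a contraction that
fixes the signal space. We leave this contraction unexpanded, so the negative
and null spaces never have to be separated. The resulting identity
\eqref{eq:identity} already includes the sampling error and has a remainder of
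three terms. It replaces the six population recursions, the $62$ remainder
terms and the six empirical recursions of \cite{czz2026}.

\item \textbf{One induction.}
We compare the error with an explicit sequence. No cases arise according to
which block is largest or whether the noise level has been reached.

\item \textbf{Concentration at rank one.}
At the sample size of the theorem, it is enough to control the sensing operator
on rank-one matrices. The restricted isometry theorem and the polarization
step used in \cite{czz2026} are not needed.

\item \textbf{A smaller statistical radius.}
Running the same induction around a shifted target improves
$\kappa\sigma\sqrt{D/n}$ to $\sigma\sqrt{D/n}$, where $D=d_1+d_2$
(Corollary~\ref{cor:sharp}).
\end{enumerate}

\subsection{Related work}

Li, Ma and Zhang \cite{li2018} analyze an overparameterized factor by splitting
it into a signal part and a complementary part. Zhuo et al.\ \cite{zhuo2024}
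prove local sublinear convergence for noisy symmetric sensing. They measure the
error by the largest of three block norms, and they identify linear contraction
in the signal blocks and quadratic contraction in the surplus block. Our proof
rests on that mechanism, as does the analysis of robust recovery by Ding et al.\
\cite{ding2021}.

For asymmetric targets, the stacking of balanced factors appears in Tu et al.\
\cite{tu2016}, and an indefinite symmetrization is used by Soltanolkotabi,
St\"oger and Xie \cite{ssx2023}. The closest work is \cite{czz2026}. From it we
take the statement of the theorem, the exact lifting (Lemma~\ref{lem:lifting}),
and the splitting of a two-sided linear map into halves that is used in
\eqref{eq:split}. That paper also gives a population trajectory with error
$\Theta(1/t)$. Chen and Zhang \cite{cz2026} later carried the six-block
argument over to tensors. Table~\ref{tab:comparison} compares these analyses.

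On the probabilistic side, bounds for the sensing operator in terms of the
nuclear norm occur in \cite{li2018,stoger2021}, where they are deduced from
restricted isometry. The net argument by which we obtain such a bound is
standard \cite{candesplan2011,vershynin2018}.

\begin{table}[t]
\centering\small
\caption{Local analyses of overparameterized gradient descent with noise. The
radius is in operator norm, and $\mathcal W_n$ is the tensor analogue of $W_n$
in \eqref{eq:Delta}.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Target & Quantities tracked & Statistical radius\\
\midrule
Zhuo et al.\ \cite{zhuo2024} & symmetric, $d\times d$ & three &
 $\kappa\sigma\sqrt{d\log d/n}$\\
Chen et al.\ \cite{czz2026} & asymmetric & six & $\kappa\sigma\sqrt{D/n}$\\
Chen and Zhang \cite{cz2026} & asymmetric tensor & six per slice &
 $\kappa\|\mathcal W_n\|$\\
This paper & asymmetric & two & $\sigma\sqrt{D/n}$\\
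\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

The assumptions and results are in Section~\ref{sec:results}.
Section~\ref{sec:dynamics} contains the deterministic argument and
Section~\ref{sec:concentration} the probabilistic one. They are combined in
Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} closes the paper.

\subsection{Notation}

The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and
$\|\cdot\|_*$. We use $\ip AB=\operatorname{tr}(A^\top B)$, and $\preceq$ is the
semidefinite order. The symmetric dilation of $M$ is
$\sym(M)=\left[\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right]$. It has
the same operator norm as $M$.

\subsection{Sub-Gaussian variables and nets}

Let $\|\xi\|_{\psi_2}=\inf\{s>0:\E e^{\xi^2/s^2}\le2\}$. We use two textbook
facts. The first is Bernstein's inequality for products
\cite[Lemma~2.7.7, Exercise~2.7.10 and Theorem~2.8.1]{vershynin2018}. There is
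an absolute constant $C_{\rm B}\ge1$ such that, if the pairs $(\xi_i,\zeta_i)$
are independent across $i$ and $\|\xi_i\|_{\psi_2}\|\zeta_i\|_{\psi_2}\le K$,
then for all $x>0$
\begin{equation}
 \Prob\left\{\Bigl|\frac1n\sum_{i=1}^n(\xi_i\zeta_i-\E\xi_i\zeta_i)\Bigr|
 >C_{\rm B}K\Bigl(\sqrt{\frac xn}+\frac xn\Bigr)\right\}\le2e^{-x}.
 \label{eq:bernstein}
\end{equation}
The second is that the unit sphere of $\R^d$ contains a $\frac18$-net with at
most $17^d$ points \cite[Corollary~4.2.13]{vershynin2018}.

\section{Model and main results}
\label{sec:results}

\subsection{Observation model}

The setting is that of \cite{czz2026}. Let $X^\star=P\Sigma Q^\top$ be a compact
singular value decomposition, with $\Sigma=\diag(\sigma_1,\ldots,\sigma_r)$ and
$\sigma_1\ge\cdots\ge\sigma_r>0$. Put $\kappa=\sigma_1/\sigma_r$ and
$D=d_1+d_2$. In \eqref{eq:model}, all the $A_i$ and $\epsilon_i$ are independent
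and centered. For fixed $K_A,K_\epsilon\ge1$ and all $M\in\R^{d_1\times d_2}$,
they satisfy
\begin{equation}
 \E[\ip{A_i}{M}A_i]=M,\qquad
 \|\ip{A_i}{M}\|_{\psi_2}\le K_A\|M\|_F,\qquad
 \|\epsilon_i\|_{\psi_2}\le K_\epsilon\sigma.
 \label{eq:assumptions}
\end{equation}
The iteration is
\[
 L_{t+1}=L_t-\eta\nabla_L\Phi_n(L_t,R_t),\qquad
 R_{t+1}=R_t-\eta\nabla_R\Phi_n(L_t,R_t),
\]
and we write
\[
 Z_t=\begin{bmatrix}L_t\\R_t\end{bmatrix},\qquad
 M_+=\begin{bmatrix}P\Sigma P^\top&X^\star\\
 X^{\star\top}&Q\Sigma Q^\top\end{bmatrix},\qquad
 \eps_{\rm stat}=\kappa\sigma\sqrt{\frac Dn}.
\]

\subsection{Main results}

\begin{theorem}[Chen, Zhang and Zhang \cite{czz2026}]
\label{thm:main}
For suitable constants $c_{\rm thm},C_{\rm thm}>0$ determined by $K_A$ and
$K_\epsilon$, the following holds. Let $k\ge r$ and assume
\begin{equation}
 \|Z_0Z_0^\top-M_+\|_2\le c_{\rm thm}\sigma_r,\qquad
 0<\eta\le\frac{c_{\rm thm}}{\sigma_1},\qquad
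 n\ge C_{\rm thm}\kappa^2D\max\Bigl\{k^2,\frac{\sigma^2}{\sigma_r^2}\Bigr\}.
 \label{eq:hypotheses}
\end{equation}
On an event of probability at least $1-e^{-D}$, all iterates satisfy
\begin{equation}
 \|L_tR_t^\top-X^\star\|_2\le
 C_{\rm thm}\max\Bigl\{\frac1{\eta t+1/\sigma_r},\ \eps_{\rm stat}\Bigr\}.
 \label{eq:rate}
\end{equation}
On this event, for $\sigma>0$ and $t\ge1/(\eta\eps_{\rm stat})$,
\begin{equation}
 \|L_tR_t^\top-X^\star\|_2\le C_{\rm thm}\eps_{\rm stat},\qquad
 \|L_tR_t^\top-X^\star\|_F^2\le2C_{\rm thm}k\kappa^2\frac Dn\sigma^2,
 \label{eq:statistical}
\end{equation}
while for $\sigma=0$ we have $L_tR_t^\top\to X^\star$.
\end{theorem}

The probability stated in \cite{czz2026} is $1-D^{-c_{\rm prob}}$, which follows
with $c_{\rm prob}=1$. The proof has two by-products, valid on the same event.
The first strengthens \eqref{eq:rate}.

\begin{corollary}
\label{cor:sharp}
The constants in Theorem~\ref{thm:main} can be chosen so that, for all $t\ge0$,
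\[
 \|L_tR_t^\top-X^\star\|_2\le
 C_{\rm thm}\max\Bigl\{\frac1{\eta t+1/\sigma_r},\
 \sigma\sqrt{\frac Dn}\Bigr\}.
\]
\end{corollary}

\begin{corollary}
\label{cor:matched}
If \eqref{eq:hypotheses} holds and either $k=r$ or $D=2r$, then for all $t\ge0$,
\[
 \|L_tR_t^\top-X^\star\|_2\le
 C_{\rm thm}\max\bigl\{(1-\eta\sigma_r/2)^t\|Z_0Z_0^\top-M_+\|_2,\
 \eps_{\rm stat}\bigr\}.
\]
\end{corollary}

\begin{remark}
Corollary~\ref{cor:matched} is \cite[Corollary~2.2]{czz2026}. The second
alternative is printed there as $D=2k$, but the case proved there is $D=2r$.
\end{remark}

\section{Lifted geometry and one-step dynamics}
\label{sec:dynamics}

Nothing in this section is random. We rewrite the iteration in symmetric form,
choose a norm for the error, and estimate one step.

\subsection{Symmetric lifting}

Let $U_\pm=2^{-1/2}\left[\begin{smallmatrix}P\\ \pm Q\end{smallmatrix}\right]$,
$S=U_+\Sigma U_+^\top$ and $N=U_-\Sigma U_-^\top$. The columns of $[U_+,U_-]$
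are orthonormal, and
\[
 S=\tfrac12M_+,\qquad S-N=\sym(X^\star),\qquad SN=NS=0,\qquad
 0\preceq S+N\preceq\sigma_1I.
\]
With $\err_t=L_tR_t^\top-X^\star$, define the sampling error $\Delta_t$ by
\begin{equation}
 \cT(M)=\frac1n\sum_{i=1}^n\ip{A_i}{M}A_i-M,\qquad
 W_n=\frac1n\sum_{i=1}^n\epsilon_iA_i,\qquad
 \Delta_t=\cT(\err_t)-W_n.
 \label{eq:Delta}
\end{equation}

\begin{lemma}
\label{lem:lifting}
Let $G_t=\frac12Z_tZ_t^\top$ and $E_t=G_t-S$. Then
\begin{equation}
 Z_{t+1}=\bigl[I-\eta\bigl(G_t-\sym(X^\star-\Delta_t)\bigr)\bigr]Z_t
 =\bigl[I-\eta\bigl(N+E_t+\sym(\Delta_t)\bigr)\bigr]Z_t.
 \label{eq:update}
\end{equation}
\end{lemma}

\begin{proof}
Omitting the index $t$, differentiation of \eqref{eq:objective} gives
\begin{align*}
 \nabla_L\Phi_n&=(\err+\Delta)R+\tfrac12L(L^\top L-R^\top R)
 =\tfrac12LZ^\top Z-(X^\star-\Delta)R,\\
 \nabla_R\Phi_n&=(\err+\Delta)^\top L-\tfrac12R(L^\top L-R^\top R)
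 =\tfrac12RZ^\top Z-(X^\star-\Delta)^\top L.
\end{align*}
Stack the two lines and use $\sym(X^\star)=S-N$.
\end{proof}

\subsection{A two-part error norm}

Write $U=U_+$, and let the columns of $V$ be an orthonormal basis of $\ker S$.
For a symmetric matrix $E$, put
\[
 \dist(E)=\max\{\|EU\|_2,\ \|V^\top EV\|_2\}.
\]
In the basis $[U,V]$, the block diagonal part and the off-diagonal part of $E$
each have norm at most $\dist(E)$. Also, $\err_t$ is the upper right
$d_1\times d_2$ corner of $2E_t$. Hence
\begin{equation}
 \dist(E)\le\|E\|_2\le2\dist(E),\qquad \|\err_t\|_2\le4\dist(E_t).
 \label{eq:norms}
\end{equation}

\subsection{Contraction under perturbation}

\begin{lemma}[One step]
\label{lem:step}
Let $c=1/30$, $0<\eta\le c/\sigma_1$ and $0\le\rho\le c\sigma_r$. Let $E$ and
$\Xi$ be symmetric matrices such that $G=S+E\succeq0$ and
\begin{equation}
 \dist(E)\le\rho,\qquad \|\Xi\|_2\le c\rho,\qquad
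 \|\Xi S\|_2\le c\sigma_r\rho.
 \label{eq:small}
\end{equation}
Define $G^+=[I-\eta(N+E+\Xi)]\,G\,[I-\eta(N+E+\Xi)]$ and $E^+=G^+-S$. Then
\[
 \dist(E^+)\le\rho-\eta\rho^2.
\]
\end{lemma}

\begin{proof}
Put $B=I-\eta N$ and $F=E+\Xi$, so that $G^+=(B-\eta F)G(B-\eta F)$. We have
$\|B\|_2\le1$ and $BS=SB=S$. Therefore
\[
 E^+=BEB-\eta(FS+SF)-\eta(FEB+BEF)+\eta^2FGF.
\]
Now $F=BE+H$ with $H=\Xi+\eta NE$. Thus $FEB=BE^2B+HEB$, and $BEF$ is its
transpose. This gives
\begin{equation}
 E^+=B(E-2\eta E^2)B-\eta(FS+SF)+\eta\Gamma,\qquad
 \Gamma=\eta FGF-HEB-BEH^\top.
 \label{eq:identity}
\end{equation}
From $\|E\|_2\le2\rho$ we get $\|F\|_2\le3\rho$, $\|G\|_2\le2\sigma_1$ and
$\|H\|_2\le3c\rho$. Hence
\[
 \|\Gamma\|_2\le18c\rho^2+12c\rho^2=\rho^2.
\]

\emph{The signal space.} Multiply \eqref{eq:identity} by $U$. Since $BU=U$ and
$SU=U\Sigma$,
\begin{equation}
 E^+U=\bigl(\tfrac12I-\eta(S+N)\bigr)EU+EU\bigl(\tfrac12I-\eta\Sigma\bigr)
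 +\eta\bigl(\Gamma-2BE^2-\Xi S-S\Xi\bigr)U.
 \label{eq:split}
\end{equation}
The two matrices multiplying $EU$ have norms at most $\frac12$ and
$\frac12-\eta\sigma_r$. The last term has norm at most
$\eta(9\rho^2+2c\sigma_r\rho)\le11c\,\eta\sigma_r\rho$. Consequently
\begin{equation}
 \|E^+U\|_2\le(1-\eta\sigma_r/2)\rho\le\rho-\eta\rho^2.
 \label{eq:signal}
\end{equation}

\emph{The complement.} Let $v\in\ker S$ be a unit vector and let $w=Bv$. Then
$w\in\ker S$ and $\|w\|_2\le1$. So $q=w^\top Ew$ satisfies $q\le\rho$, and
$q^2\le w^\top E^2w$ by Cauchy--Schwarz. Since $v^\top(FS+SF)v=0$, identity
\eqref{eq:identity} yields
\begin{equation}
 0\le v^\top G^+v=v^\top E^+v\le q-2\eta q^2+\eta\rho^2\le\rho-\eta\rho^2.
 \label{eq:complement}
\end{equation}
The last step holds because $q-2\eta q^2$ increases for $q\le1/(4\eta)$, and
$\rho\le1/(4\eta)$. Thus $\|V^\top E^+V\|_2\le\rho-\eta\rho^2$.
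\end{proof}

\section{Empirical perturbations}
\label{sec:concentration}

The matrix $\err_t$ depends on the data, so we need a bound for $\cT(M)$ that
holds for all $M$ at once.

\begin{lemma}[Uniform concentration]
\label{lem:concentration}
Let $n\ge D$, $C_0=22C_{\rm B}K_A\max\{K_A,K_\epsilon\}$ and
$a_n=C_0\sqrt{D/n}$. With probability at least $1-e^{-D}$,
\begin{equation}
 \|W_n\|_2\le a_n\sigma\qquad\text{and}\qquad
 \|\cT(M)\|_2\le a_n\|M\|_*\quad\text{for all }M\in\R^{d_1\times d_2}.
 \label{eq:event}
\end{equation}
\end{lemma}

\begin{proof}
For unit vectors $u,u'\in\R^{d_1}$ and $v,v'\in\R^{d_2}$, consider the
multilinear forms
\[
 f(u,v,u',v')=\ip{\cT(uv^\top)}{u'v'^\top},\qquad g(u,v)=u^\top W_nv.
\]
They are the centered averages of the products $(u^\top A_iv)(u'^\top A_iv')$
and $\epsilon_i(u^\top A_iv)$. Apply \eqref{eq:bernstein} with $x=8D$, using
\eqref{eq:assumptions} and $\sqrt{x/n}+x/n\le11\sqrt{D/n}$. For fixed arguments,
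each of the bounds $|f|\le a_n/2$ and $|g|\le a_n\sigma/2$ fails with
probability at most $2e^{-8D}$. Hence both hold for all arguments in
$\frac18$-nets of the two spheres, except with probability at most
\[
 4\cdot17^{2D}e^{-8D}\le4e^{-2D}\le e^{-D}.
\]
Moving one argument to its nearest net point changes a form by at most one
eighth of its supremum. There are at most four arguments, so the supremum is at
most twice the maximum absolute value on the nets. Thus $\|W_n\|_2\le a_n\sigma$
and $\|\cT(uv^\top)\|_2\le a_n$ for all unit $u,v$. Summing over the singular
value decomposition of $M$ finishes the proof.
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a numerical constant $0<\theta\le1/1800$, and take $c_{\rm thm}=1/60$ and
$C_{\rm thm}=(C_0/\theta)^2$. The sample condition in \eqref{eq:hypotheses}
gives $n\ge D$ and
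\begin{equation}
 \kappa ka_n\le\theta,\qquad \kappa a_n\sigma\le\theta\sigma_r.
 \label{eq:theta}
\end{equation}
We work on the event \eqref{eq:event} and show by induction that
\[
 \dist(E_t)\le\rho_t:=
 \max\Bigl\{\frac1{\eta t+60/\sigma_r},\ 60\kappa a_n\sigma\Bigr\}.
\]
By \eqref{eq:theta}, $\rho_t\le\sigma_r/30$. Moreover
$1/\rho_{t+1}\le1/\rho_t+\eta$, so
\begin{equation}
 \rho_t-\eta\rho_t^2\le\frac{\rho_t}{1+\eta\rho_t}\le\rho_{t+1}.
 \label{eq:envelope}
\end{equation}

At the start, $\dist(E_0)\le\|E_0\|_2\le\sigma_r/120\le\rho_0$. Suppose that
$\dist(E_t)\le\rho_t$. The rank of $\err_t$ is at most $2k$, so \eqref{eq:norms}
gives $\|\err_t\|_*\le8k\rho_t$. By \eqref{eq:event} and \eqref{eq:theta},
\[
 \kappa\|\Delta_t\|_2\le8\kappa ka_n\rho_t+\kappa a_n\sigma
 \le\Bigl(8\theta+\frac1{60}\Bigr)\rho_t\le\frac{\rho_t}{30}.
\]
As $\|S\|_2=\kappa\sigma_r$, condition \eqref{eq:small} holds with $E=E_t$,
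$\Xi=\sym(\Delta_t)$ and $\rho=\rho_t$. By \eqref{eq:update}, the corresponding
$E^+$ is $E_{t+1}$. Lemma~\ref{lem:step} and \eqref{eq:envelope} give
$\dist(E_{t+1})\le\rho_{t+1}$, which closes the induction.

Since $240C_0\le\sqrt{C_{\rm thm}}$, we conclude that
\[
 \|\err_t\|_2\le4\rho_t\le\sqrt{C_{\rm thm}}\,
 \max\Bigl\{\frac1{\eta t+1/\sigma_r},\ \eps_{\rm stat}\Bigr\}.
\]
This implies \eqref{eq:rate}, because $C_{\rm thm}\ge1$. For
$t\ge1/(\eta\eps_{\rm stat})$ the maximum equals $\eps_{\rm stat}$, and
\eqref{eq:statistical} follows from $\|\err_t\|_F^2\le2k\|\err_t\|_2^2$. For
$\sigma=0$ the maximum tends to zero.
\end{proof}

The theorem is now proved. The corollaries repeat this induction with other
sequences $\rho_t$.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The factor $\kappa$ was needed only for the last condition in \eqref{eq:small}.
We shift the target so that the noise drops out of that condition. Take
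$\theta=10^{-6}$ and put $b=a_n\sigma\le\theta\sigma_r/\kappa$. Let $\hat X$ be
a rank-$r$ truncated singular value decomposition of $X^\star+W_n$, and let
$\hat W=X^\star+W_n-\hat X$. Write $\hat\sigma_j$, $\hat S$, $\hat E_t$ and
$\hat\dist$ for the objects built from $\hat X$ in place of $X^\star$. Weyl's
inequality for singular values gives
\[
 \|\hat W\|_2\le b,\qquad \|\hat X-X^\star\|_2\le2b,\qquad
 \hat\sigma_1\le2\sigma_1,\qquad \hat\sigma_r\ge\sigma_r/2.
\]
The row and column spaces of $\hat W$ are orthogonal to those of $\hat X$, so
$\sym(\hat W)\hat S=0$. With $\hat\Delta_t=\cT(\err_t)-\hat W$ we have
$\hat X-\hat\Delta_t=X^\star-\Delta_t$. Hence \eqref{eq:update} also holds for
the target $\hat X$ and the perturbation $\hat\Delta_t$.

We prove $\hat\dist(\hat E_t)\le\rho_t:=\max\{(\eta t+60/\sigma_r)^{-1},60b\}$.
This sequence satisfies \eqref{eq:envelope} and
$\rho_t\le\sigma_r/60\le\hat\sigma_r/30$. Also $\eta\hat\sigma_1\le1/30$.

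For $t=0$, let $Y=\sym(X^\star)$ and $\hat Y=\sym(\hat X)$. Then
$2S=Y+(Y^2)^{1/2}$, the same formula holds with hats, and
$\|\hat Y^2-Y^2\|_2\le6\sigma_1b\le6\theta\sigma_r^2$. Positive semidefinite
matrices satisfy $\|M_1^{1/2}-M_2^{1/2}\|_2\le\|M_1-M_2\|_2^{1/2}$
\cite[Theorem~X.1.1]{bhatia1997}. Therefore
\[
 \|\hat S-S\|_2\le b+\tfrac12\sqrt{6\theta}\,\sigma_r\le\sigma_r/120,
\]
and $\hat\dist(\hat E_0)\le\|E_0\|_2+\|\hat S-S\|_2\le\sigma_r/60\le\rho_0$.

If the claim holds at time $t$, then $\|\err_t\|_2\le4\rho_t+2b\le5\rho_t$, and
so $\|\cT(\err_t)\|_2\le10\theta\rho_t/\kappa$. It follows that
\[
 \|\hat\Delta_t\|_2\le10\theta\rho_t+b\le\frac{\rho_t}{30},\qquad
 \|\sym(\hat\Delta_t)\hat S\|_2\le2\sigma_1\|\cT(\err_t)\|_2
 \le20\theta\sigma_r\rho_t\le\frac{\hat\sigma_r\rho_t}{30}.
\]
Lemma~\ref{lem:step}, applied with the target $\hat X$, gives the claim at time
$t+1$. The bound $\|\err_t\|_2\le5\rho_t$ now proves the corollary.
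\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matched}]
In both cases, the conclusion of Lemma~\ref{lem:step} for $G=G_t$ improves to
$\dist(E^+)\le\rho':=(1-\eta\sigma_r/2)\rho$. In view of \eqref{eq:signal}, only
$V^\top E^+V$ has to be checked.

If $k=r$, then $G^+$ has rank at most $r$, while
$U^\top G^+U\succeq(\sigma_r/2)I_r$ by \eqref{eq:signal}. The Schur complement
of this block vanishes, so
\[
 V^\top E^+V=(V^\top E^+U)(U^\top G^+U)^{-1}(U^\top E^+V).
\]
The norm of this matrix is at most $2\rho'^2/\sigma_r\le\rho'$.

If $D=2r$, then $\ker S$ is the range of $U_-$, so $\|w\|_2\le1-\eta\sigma_r$.
Now \eqref{eq:complement} gives
$0\le v^\top E^+v\le(1-\eta\sigma_r)\rho+\eta\rho^2\le\rho'$.

The induction for Theorem~\ref{thm:main} therefore runs with
$\rho_t=\max\{(1-\eta\sigma_r/2)^t\|E_0\|_2,\ 60\kappa a_n\sigma\}$, and
$\|\err_t\|_2\le4\rho_t$ gives the result.
\end{proof}

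\section{Conclusion}
\label{sec:conclusion}

The local rate of Chen, Zhang and Zhang follows from the identity
\eqref{eq:identity}. On the signal space it gives linear contraction. On the
complement the first-order perturbation vanishes, and Cauchy--Schwarz gives
quadratic contraction. The same estimate shows that the statistical radius is
$O(\sigma\sqrt{D/n})$, with no factor of $\kappa$. We have kept the sample
condition of \cite{czz2026} and do not address whether its dependence on $k$
and $\kappa$ can be reduced.

\end{document}
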